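\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}

\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}

\title{The $\beta$-Jacobi process: contour formulas for the joint moments and closed form of their large-size limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{$\beta$-Jacobi process; Hermitian Jacobi process; Pieri formula; Cumulants; Free Jacobi process; Shannon capacity.}

\begin{document}

\begin{abstract}
Demni, Hamdi and Souissi wrote the moments of the Hermitian Jacobi process as an alternating sum over hooks. We compute, for every $\beta>0$, all joint cumulants at several times of the power sums of the $\beta$-Jacobi process with $m$ particles and parameters $p,q>m-1$, started at $(1,\dots,1)$. They are finite sums of explicit contour integrals, and for $\beta=2$ one integration variable per trace is enough. Unlike the sum over hooks, these formulas converge term by term when $m,p,q$ grow proportionally. We deduce a convergent large-size expansion of each cumulant and a closed form of its leading term. In particular, we obtain a closed formula for the moments of the free Jacobi process built from two nested projections of arbitrary traces. As an application, we determine the large-size Shannon capacity of the dynamical Jacobi MIMO channel at any power.
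\end{abstract}

\maketitle

\tableofcontents

\section{Motivations}
The Hermitian Jacobi process $(J_t)_{t\geq 0}$ of \cite{Dou} is the radial part of the $m\times p$ corner of a Brownian motion on $U(d)$ started at the identity. Its moments $M_n(t)=\E(\tr J_t^n)$ were first computed in \cite{DD}. Demni, Hamdi and Souissi \cite[Theorem 1]{DHS} then reduced them to a double sum, over hooks $\tau\subseteq\alpha$, of ratios of Gamma functions. They asked for the large-size limit of this sum. The difficulty is that its terms are of order $d^n$ while its value is of order $d$.

Demni and Hamdi \cite{DH2} carried out the cancellations. They showed that the limit, which is the $n$-th moment of the free Jacobi process \cite{De1}, is a combination of the functions $t^le^{-ht}$. The coefficients are described there by a double recurrence, and are made explicit in some cases. A closed formula was known for two equal projections of trace $1/2$ \cite{DHH}, and a much more involved one for equal projections of any trace \cite{DH1}. The spectral distribution itself is described in \cite{Ha} through a L\"owner flow. For the $\beta$-Jacobi process of \cite{De2}, which extends the eigenvalues of $J_t$ to any $\beta>0$, exact expressions are available for the averaged characteristic polynomial \cite{Vo} and for the stationary moments \cite{MR,BG}.

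We extend the moment formula of \cite{DHS} from $\beta=2$ to every $\beta>0$, and from the mean of one power sum to the joint cumulants of any number of power sums at different times (Theorem \ref{T1}). As in \cite{DHS}, the process starts at $(1,\dots,1)$. For $\beta=2$ we prove a second formula, in which $M_n'(t)$ is a single contour integral (Theorem \ref{T2}). No cancellation is needed to pass to the limit in either formula. This gives a convergent expansion of every cumulant in powers of $1/d$, whose leading term is expressed through one elementary function (Theorem \ref{T3}). For the mean, we get in closed form all the coefficients left implicit in \cite{DH2} (Corollary \ref{C1}). The existence of limits and the Gaussian nature of the fluctuations are known in closely related settings \cite{Bia,AVW,CeK,DP}; our contribution lies in the formulas.

Several tools are borrowed. The starting point is van Diejen's Pieri formula \cite{vD}. Writing iterated difference operators as nested integrals is the method of Borodin and Corwin \cite{BC}, used for the stationary $\beta$-Jacobi ensemble in \cite{BG}. Here it is applied in the spectral variables of type $BC$. Producing power sums by iterated commutators is familiar from Cherednik algebras \cite{ScV}. For $\beta=2$, cumulants were extracted from recurrence operators by Breuer and Duits \cite{BD,Du}.

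Section 2 collects the facts we need about the process. Section 3 states and proves the two exact formulas. Section 4 treats the large-size limit, and Section 5 applies it to the channel model of \cite{DHS}.

\section{A review of the $\beta$-Jacobi process}
Throughout, $m\geq1$ is an integer, $p,q>m-1$ are real, and
\begin{equation*}
\theta:=\beta/2>0,\qquad d:=p+q,\qquad 1^m:=(1,\dots,1).
\end{equation*}
The operator
\begin{equation*}
\cL:=\sum_{i=1}^m x_i(1-x_i)\partial_i^2+\theta\sum_{i=1}^m\Big[p-m+1-(d-2m+2)x_i+\sum_{j\neq i}\frac{2x_i(1-x_i)}{x_i-x_j}\Big]\partial_i
\end{equation*}
acts on symmetric polynomials and does not raise the degree. Hence $e^{t\cL}$ is defined on them for all real $t$. By a $\beta$-Jacobi process we mean a continuous $[0,1]^m$-valued process $\lambda$, with $\lambda(0)=1^m$, such that $F(\lambda(t))-\int_0^t\cL F(\lambda(s))ds$ is a martingale for each symmetric polynomial $F$. It is constructed in \cite{De2} for $p,q>m-1+1/\beta$. When $\beta=2$ and $p,q\geq m$ are integers, the eigenvalues of $J_t$ form such a process, with the time normalization of \cite{DHS}.

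Set $S_n(x):=\sum_i x_i^n$. Fix integers $n_1,\dots,n_k\geq1$ and times $t_1\geq\dots\geq t_k\geq0$. For an operator $O$ on symmetric polynomials, write $\langle O\rangle:=(O1)(1^m)$. The martingale property shows that the conditional expectation of $F(\lambda(t))$, given the past at time $s\leq t$, is $(e^{(t-s)\cL}F)(\lambda(s))$. Therefore
\begin{equation}\label{Heis}
\E\Big(\prod_{j=1}^kS_{n_j}(\lambda(t_j))\Big)=\langle O_k\cdots O_1\rangle,\qquad O_j:=e^{t_j\cL}S_{n_j}e^{-t_j\cL},
\end{equation}
where $S_n$ acts by multiplication. Only the right-hand side will be used, and it serves as the definition of the joint moments for all $p,q>m-1$. It is continuous in $(\theta,p,q)$. We denote by $\kappa_{\bf n}({\bf t})$ the joint cumulant of the $k$ variables $S_{n_j}(\lambda(t_j))$. For $k=1$ this is the moment $M_n(t)$.

Let $\Phi_\tau$, for partitions $\tau$ of length at most $m$, be the symmetric Jacobi polynomials for the weight
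\begin{equation*}
\prod_i x_i^{\theta(p-m+1)-1}(1-x_i)^{\theta(q-m+1)-1}|V(x)|^{\beta},\qquad V(x):=\prod_{i<j}(x_i-x_j),
\end{equation*}
normalized by $\Phi_\tau(1^m)=1$. They form a basis of the symmetric polynomials, and $\cL\Phi_\tau=-\nu_\tau\Phi_\tau$ with
\begin{equation*}
\nu_\tau=\frac14\sum_{i=1}^m\big(w_i(\tau)^2-w_i(\emptyset)^2\big),\qquad w_i(\tau):=2\tau_i+\theta(d+2-2i)-1.
\end{equation*}
We shall use the following Pieri formula (\cite{vD}, see also \cite{SV}). Writing $w_i=w_i(\tau)$, and for parameters at which no denominator vanishes,
\begin{equation}\label{Pieri}
(S_1-m)\Phi_\tau=\sum_{i=1}^m\sum_{\epsilon=\pm1}V_i^\epsilon\,(\Phi_{\tau+\epsilon e_i}-\Phi_\tau),\qquad
V_i^\epsilon:={\sf v}(\epsilon w_i)\prod_{j\neq i}\frac{(\epsilon w_i+2\theta)^2-w_j^2}{w_i^2-w_j^2},
\end{equation}
where
\begin{equation*}
{\sf v}(w):=\frac{\big(w-1+\theta(d-2m+2)\big)\big(w+1+\theta(d-2p)\big)}{4w(w+1)}.
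\end{equation*}
The coefficient $V_i^\epsilon$ vanishes when $\tau+\epsilon e_i$ is not a partition.

All contours below are positively oriented circles centered at the origin, and the symbol $\oint$ includes a factor $1/(2\pi i)$ for each variable.

\section{Main result: The cumulant formula}
Set $\gamma:=(d-2p-2m)/4$ and introduce the rational functions
\begin{gather*}
\psi(u):=\frac{(u+\theta(d-2p))(u-\theta(d-2m))}{8\theta\,u\,(u+\theta-1)},\qquad \chi(u):=\frac{u+\theta d+2\theta-2}{u-\theta d},\\
\eta(u,v):=\frac{16\,\theta\,v\,(u+\theta-1)}{(u-v-2)(u-v+2\theta)(u+v)(u+v+2\theta-2)}.
\end{gather*}
For a simple graph $G$ on $\{1,\dots,N\}$, let $\iota_G(b)=1$ if the vertex $b$ has no neighbour $a<b$, and $\iota_G(b)=0$ otherwise. Define
\begin{align*}
\Omega_N(u_1,\dots,u_N)&:=\sum_{G\ \textrm{connected}}\ \prod_{\{a<b\}\in G}\eta(u_b,u_a)\prod_{b=1}^N\psi(u_b)\big(\chi(u_b)+\iota_G(b)\big),\\
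Q_l(t;u_1,\dots,u_l)&:=\frac{e^{-t(u_1+\dots+u_l)}}{2^{l-1}}\sum_{i=1}^l(-1)^{i-1}\binom{l-1}{i-1}\prod_{a\neq i}u_a.
\end{align*}
Let $c(n,l)$ be the unsigned Stirling numbers, given by $x(x+1)\cdots(x+n-1)=\sum_lc(n,l)x^l$.

\begin{teo}\label{T1}
For all $\beta>0$, $p,q>m-1$ and $t_1\geq\dots\geq t_k\geq0$, the $\beta$-Jacobi process started at $1^m$ satisfies
\begin{equation}\label{Main}
\kappa_{\bf n}({\bf t})=-\gamma{\bf 1}_{k=1}+\sum_{l_1=1}^{n_1}\cdots\sum_{l_k=1}^{n_k}\oint\Omega_N(u)\prod_{j=1}^k\frac{c(n_j,l_j)}{(n_j-1)!}\,Q_{l_j}(t_j;u^{(j)})\,du.
\end{equation}
Here $N=l_1+\dots+l_k$, and $u=(u_1,\dots,u_N)$ is cut into consecutive blocks $u^{(1)},\dots,u^{(k)}$ of lengths $l_1,\dots,l_k$. The contours are $|u_a|=R_a$, for any radii such that
\begin{equation}\label{Radii}
R_1>\max(\theta d,|1-\theta|),\qquad R_{a+1}>R_a+2+2\theta.
\end{equation}
\end{teo}

For instance, since
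\begin{equation}\label{Om1}
\Omega_1(u)=\psi(u)(1+\chi(u))=\frac{(u+\theta(d-2p))(u-\theta(d-2m))}{4\theta\,u\,(u-\theta d)},
\end{equation}
the case $k=n_1=1$ reads $M_1(t)=mp/d+(mq/d)e^{-\theta dt}$.

In the Hermitian case, the number of integrations can be made independent of the degrees $n_j$. Let $T$ be the shift $Tg(w)=g(w+2)$, and set
\begin{equation*}
a(w):=\frac{(w+1+d-2p)(w+1-d+2m)(w+1+d)}{4w(w+1)(w+1-d)},\qquad b(w):=\frac12-\frac{(d-2p)(d-2m)}{2(w^2-1)}.
\end{equation*}
Define rational functions $Z_{n,h}$ by expanding the power of a three-term difference operator:
\begin{equation*}
\big(a(w)T+b(w)+a(-w)T^{-1}\big)^n=\sum_{h=-n}^nZ_{n,h}(w)T^h.
\end{equation*}

\begin{teo}\label{T2}
In the setting of Theorem \ref{T1}, let $\beta=2$. Then $M_n(0)=m$ and, for $R>d+2n$,
\begin{equation}\label{One}
M_n'(t)=-\frac14\sum_{h=-n}^n\oint_{|w|=R}w\,Z_{n,h}(w)\,e^{-th(w+h)}\,dw.
\end{equation}
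For $k\geq2$,
\begin{equation}\label{Many}
\kappa_{\bf n}({\bf t})=-\sum_{\sigma}\ \sum_{|h_1|\leq n_1,\dots,|h_k|\leq n_k}\oint\prod_{j=1}^k\frac{w_j\,Z_{n_j,h_j}(w_j)\,e^{-t_jh_j(w_j+h_j)}}{w_{\sigma(j)}^2-(w_j+2h_j)^2}\,dw,
\end{equation}
where $\sigma$ runs over the $k$-cycles on $\{1,\dots,k\}$. The contours are $|w_j|=R_j$, with $R_1>d+2n$ and $R_{j+1}>R_j+2n$ for $n=\max_jn_j$.
\end{teo}

We prove Theorem \ref{T1} in three steps, and then Theorem \ref{T2}. Both sides of \eqref{Main} are continuous in the parameters. In the first three steps we may therefore assume that $1,\theta,\theta d$ are linearly independent over $\mathbb{Q}$. For each $\tau$, the points $0$, $1-\theta$ and $1\pm w_i(\tau)$ are then distinct.

\subsection{The Pieri coefficients as residues}
Let ${\sf X}$ be the multiplication by $S_1+\gamma$, and write ${\sf X}\Phi_\tau=\sum_{\tau'}c_{\tau\tau'}\Phi_{\tau'}$. By \eqref{Pieri}, the sum runs over the \emph{neighbours} of $\tau$, by which we mean $\tau$ itself and the partitions $\tau\pm e_i$. Set
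\begin{equation*}
f(u;w):=\frac{(u-1+2\theta)^2-w^2}{(u-1)^2-w^2},\qquad \chi_\tau(u):=\chi(u)\prod_{j=1}^m\frac{f(u;w_j(\tau))}{f(u;w_j(\emptyset))}.
\end{equation*}
The next lemma shows that all the coefficients $c_{\tau\tau'}$, the diagonal one included, are residues of one function with no other pole.

\begin{lem}\label{L1}
The poles of $\psi(1+\chi_\tau)$ are simple and lie among the points $\nu_{\tau'}-\nu_\tau$, where $\tau'$ is a neighbour of $\tau$. For each neighbour,
\begin{equation*}
\Res_{u=\nu_{\tau'}-\nu_\tau}\psi(u)(1+\chi_\tau(u))=c_{\tau\tau'},\qquad \chi_{\tau'}(u)=\chi_\tau(u)\big(1+\eta(u,\nu_{\tau'}-\nu_\tau)\big).
\end{equation*}
\end{lem}

\begin{proof}
Since $w_{j+1}(\emptyset)=w_j(\emptyset)-2\theta$, the following product telescopes:
\begin{equation}\label{Tele}
\prod_{j=1}^mf(u;w_j(\emptyset))=\frac{u-\theta(d-2m)}{u-2+\theta(d-2m+2)}\,\chi(u).
\end{equation}
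It follows that
\begin{equation*}
\psi(u)\chi_\tau(u)=\frac{(u-1){\sf v}(u-1)}{2\theta(u+\theta-1)}\prod_{j=1}^mf(u;w_j),\qquad w_j=w_j(\tau).
\end{equation*}
So $\psi(1+\chi_\tau)$ has at most simple poles, located at $1+\epsilon w_i$, $1-\theta$ and $0$.

The residue at $1+\epsilon w_i$ is $V_i^\epsilon$. It vanishes unless $\tau'=\tau+\epsilon e_i$ is a partition, and in that case $\nu_{\tau'}-\nu_\tau=1+\epsilon w_i$. At $u=1-\theta$ we have $f=1$ and $\chi=-1$, so this singularity is removable. Finally, $f(u;w)/f(u;w')=1+O(u^{-3})$ at infinity, and $\psi$ is bounded there. The sum of all the residues is thus the same as for $\tau=\emptyset$, and it equals $m+\gamma$ by \eqref{Om1}. The residue at $0$ is therefore $m+\gamma-\sum_{i,\epsilon}V_i^\epsilon=c_{\tau\tau}$.

The second identity is clear for $\tau'=\tau$, because $\eta(u,0)=0$. For $\tau'=\tau+\epsilon e_i$ and $v=1+\epsilon w_i$,
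\begin{equation*}
\frac{\chi_{\tau'}(u)}{\chi_\tau(u)}=\frac{f(u;v+1)}{f(u;v-1)}=\frac{(u-v)(u-v+2\theta-2)(u+v-2)(u+v+2\theta)}{(u-v-2)(u-v+2\theta)(u+v)(u+v+2\theta-2)}.
\end{equation*}
The numerator exceeds the denominator by $16\theta v(u+\theta-1)$, so the ratio is $1+\eta(u,v)$.
\end{proof}

\subsection{Nested integrals}
To an entire function $g$ we attach the operator
\begin{equation*}
{\sf X}[g]\,\Phi_\tau:=\sum_{\tau'}c_{\tau\tau'}\,g(\nu_{\tau'}-\nu_\tau)\,\Phi_{\tau'}.
\end{equation*}
From $\cL\Phi_\tau=-\nu_\tau\Phi_\tau$ we get
\begin{equation}\label{Rules}
{\sf X}[1]={\sf X},\qquad {\sf X}[u]=-[\cL,{\sf X}],\qquad e^{t\cL}{\sf X}[g]e^{-t\cL}={\sf X}[e^{-tu}g].
\end{equation}
Let $\mathcal{F}$ be the free associative algebra whose letters are the entire functions. Define two linear forms on $\mathcal{F}$ by their values on a word $W=g_N\cdots g_1$:
\begin{equation*}
\mathcal{M}(W):=\langle{\sf X}[g_N]\cdots{\sf X}[g_1]\rangle,\qquad \mathcal{C}(W):=\oint\Omega_N(u)\prod_{a=1}^Ng_a(u_a)\,du,
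\end{equation*}
with $\mathcal{C}=0$ on the empty word. By Cauchy's theorem, $\mathcal{C}(W)$ does not depend on the radii satisfying \eqref{Radii}.

\begin{pro}\label{P1}
For a word $W$ of length $N\geq1$,
\begin{equation}\label{MC}
\mathcal{M}(W)=\sum_{\pi}\prod_{I\in\pi}\mathcal{C}(W_I),
\end{equation}
where $\pi$ runs over the set partitions of $\{1,\dots,N\}$ and $W_I$ is the subword with indices in $I$.
\end{pro}

\begin{proof}
We first show that
\begin{equation}\label{Nested}
\mathcal{M}(W)=\oint\prod_{b=1}^Ng_b(u_b)\,\psi(u_b)\Big[1+\chi(u_b)\prod_{a<b}\big(1+\eta(u_b,u_a)\big)\Big]du.
\end{equation}
Integrate in the order $u_1,u_2,\dots$. Suppose that the first $b-1$ integrations have produced a sum over paths of neighbours $\emptyset=\tau^0,\dots,\tau^{b-1}$, in which each $u_a$, $a<b$, is frozen at the point $\nu_{\tau^a}-\nu_{\tau^{a-1}}$ of modulus less than $R_a$. By Lemma \ref{L1}, the $b$-th factor has become $g_b\psi(1+\chi_{\tau^{b-1}})$. Its expression in \eqref{Nested}, together with \eqref{Radii}, shows that all its poles lie in $|u_b|<R_b$. The later factors are holomorphic in $|u_b|\leq R_b$, again by \eqref{Radii}. By Lemma \ref{L1}, the integration in $u_b$ thus extends the path by one step, with the weight $c_{\tau^{b-1}\tau^b}\,g_b(\nu_{\tau^b}-\nu_{\tau^{b-1}})$. After $N$ steps we obtain the sum of the coefficients of ${\sf X}[g_N]\cdots{\sf X}[g_1]\Phi_\emptyset$ in the basis $(\Phi_\tau)$. This sum is $\mathcal{M}(W)$, because $\Phi_\tau(1^m)=1$.

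Now the $b$-th bracket in \eqref{Nested} equals
\begin{equation*}
\chi(u_b)+1+\chi(u_b)\sum_{\emptyset\neq I\subseteq\{1,\dots,b-1\}}\prod_{a\in I}\eta(u_b,u_a).
\end{equation*}
Expanding the product gives the sum defining $\Omega_N$, but taken over all graphs. The weight of a graph factors over its connected components, and any subfamily of the radii still satisfies \eqref{Radii}. This proves \eqref{MC}.
\end{proof}

\subsection{Power sums as commutators: end of the proof}
\begin{proof}[Proof of Theorem \ref{T1}]
By \eqref{Rules}, the operator ${\sf K}:={\sf X}[u/2]$ is of first order:
\begin{equation*}
{\sf K}=-\frac12[\cL,S_1]=\sum_{i=1}^mx_i(x_i-1)\partial_i-\frac12(\cL S_1).
\end{equation*}
Hence $[{\sf K},S_n]=n(S_{n+1}-S_n)$, and induction on $n$ gives
\begin{equation*}
S_n+\gamma=\frac{(\ad_{\sf K}+1)\cdots(\ad_{\sf K}+n-1)}{(n-1)!}\,{\sf X}=\sum_{l=1}^n\frac{c(n,l)}{(n-1)!}\ad_{\sf K}^{\,l-1}{\sf X}.
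\end{equation*}
Conjugate by $e^{t_j\cL}$ and use \eqref{Rules}. With the letters $\xi_j:=e^{-t_ju}$ and $\zeta_j:=ue^{-t_ju}/2$, the operator $O_j+\gamma$ is the image, under $g\mapsto{\sf X}[g]$, of the element
\begin{equation*}
L_j:=\sum_{l=1}^{n_j}\frac{c(n_j,l)}{(n_j-1)!}\ad_{\zeta_j}^{\,l-1}\xi_j
=\sum_{l=1}^{n_j}\frac{c(n_j,l)}{(n_j-1)!}\sum_{i=1}^l(-1)^{i-1}\binom{l-1}{i-1}\zeta_j^{\,l-i}\xi_j\zeta_j^{\,i-1}
\end{equation*}
of $\mathcal{F}$, where products are concatenations. The sum of integrals in \eqref{Main} is exactly $\mathcal{C}(L_k\cdots L_1)$.

Let $\Delta_r:\mathcal{F}\to\mathcal{F}^{\otimes r}$ be the algebra morphism given on letters by
\begin{equation}\label{Prim}
\Delta_rg=\sum_{i=1}^r1^{\otimes(i-1)}\otimes g\otimes1^{\otimes(r-i)}.
\end{equation}
Then \eqref{MC} says that $\mathcal{M}=\sum_{r\geq1}\frac1{r!}\mathcal{C}^{\otimes r}\circ\Delta_r$ on non-empty words. The elements satisfying \eqref{Prim} form a Lie subalgebra of $\mathcal{F}$, so they include the $L_j$. Consequently \eqref{MC} remains true with the $L_j$ in place of letters:
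\begin{equation*}
\langle(O_k+\gamma)\cdots(O_1+\gamma)\rangle=\mathcal{M}(L_k\cdots L_1)=\sum_\pi\prod_{I\in\pi}\mathcal{C}(L_I).
\end{equation*}
Here $\pi$ is a set partition of $\{1,\dots,k\}$, and $L_I$ is the product of the $L_j$, $j\in I$, in decreasing order. The same holds for every subfamily of the $L_j$. By \eqref{Heis}, these are the moment-cumulant relations for the variables $S_{n_j}(\lambda(t_j))+\gamma$, whose joint cumulant is therefore $\mathcal{C}(L_k\cdots L_1)$. The shift by $\gamma$ affects only the case $k=1$.
\end{proof}

\subsection{Simplifications in the Hermitian case}
\begin{proof}[Proof of Theorem \ref{T2}]
Here $\theta=1$, and by continuity we may assume that $d$ is irrational. Consider
\begin{equation*}
{\sf J}:=1+{\sf v}(w)(T-1)+{\sf v}(-w)(T^{-1}-1).
\end{equation*}
When $g$ is even, the apparent poles of ${\sf J}g$ at $0$ and $\pm1$ cancel. So ${\sf J}$ maps even holomorphic functions on $|w|<R+2$ to even holomorphic functions on $|w|<R$. In particular it preserves the space $\mathcal{E}$ of even entire functions. Put
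\begin{equation*}
\omega_i:=w_i(\emptyset)=d+1-2i,\qquad \Pi(w):=\prod_{i=1}^m(w^2-\omega_i^2),\qquad {\sf D}_j:=e^{t_jw^2/4}\,{\sf J}^{n_j}e^{-t_jw^2/4}.
\end{equation*}
We have $1-{\sf v}(w)-{\sf v}(-w)=b(w)$, and \eqref{Tele} at $u=w+1$ gives ${\sf v}(w)\Pi(w+2)/\Pi(w)=a(w)$. Hence
\begin{equation}\label{Conj}
\Pi^{-1}{\sf D}_j\Pi=\sum_hZ_{n_j,h}(w)e^{-t_jh(w+h)}T^h.
\end{equation}
Let ${\sf P}$ be the Lagrange projection of $\mathcal{E}$ onto the even polynomials of degree less than $2m$:
\begin{equation*}
{\sf P}g:=\sum_{i=1}^mg(\omega_i)\ell_i,\qquad \ell_i(w):=\frac{2\omega_i}{\Pi'(\omega_i)}\,\frac{\Pi(w)}{w^2-\omega_i^2}.
\end{equation*}
For an operator ${\sf B}$ on $\mathcal{E}$, we have $\tr({\sf PB})=\sum_i({\sf B}\ell_i)(\omega_i)$.

\emph{Step 1: cumulants as traces.} Let $\phi_l$ be the Jacobi polynomial of degree $l$ for the weight $x^{p-m}(1-x)^{q-m}$, with $\phi_l(1)=1$. Its three-term recurrence says that multiplication by $x$ acts as ${\sf J}$ in the variable $w=2l+d-2m+1$, and ${\sf v}(-w)=0$ for $l=0$. The determinantal form of the symmetric Jacobi polynomials and their value at $1^m$ (see \cite[Section 2]{DHS}) give
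\begin{equation*}
\Phi_\tau(x)=C\,\frac{\det\big(\phi_{\tau_i+m-i}(x_j)\big)}{V(x)\,G_0(w(\tau))},\qquad G_0(w):=V(w_1^2,\dots,w_m^2),
\end{equation*}
with $C$ independent of $\tau$. Say that an antisymmetric $G\in\mathcal{E}^{\otimes m}$ represents a linear form $\Lambda$ if $\Lambda(\Phi_\tau)=(G/G_0)(w(\tau))$ for all $\tau$. Evaluation at $1^m$ is represented by $G_0$. If $G$ represents $\Lambda$, the recurrence shows that $\Lambda\circ O_j$ is represented by $\widehat{\sf D}_jG$, where $\widehat{\sf D}_j$ is the sum of the actions of ${\sf D}_j$ on the $m$ variables. Thus
\begin{equation*}
\langle O_k\cdots O_1\rangle=(\widehat{\sf D}_1\cdots\widehat{\sf D}_kG_0)(\omega)/G_0(\omega),
\end{equation*}
and likewise for subfamilies.

Take commuting variables $\varepsilon_j$ with $\varepsilon_j^2=0$, and set $U:=(1+\varepsilon_1{\sf D}_1)\cdots(1+\varepsilon_k{\sf D}_k)$. Since $G_0$ is a Vandermonde determinant, the generating function of the joint moments is
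\begin{equation*}
(U^{\otimes m}G_0)(\omega)/G_0(\omega)=\det\big({\sf P}U|_{{\sf P}\mathcal{E}}\big).
\end{equation*}
So $\kappa_{\bf n}({\bf t})$ is the coefficient of $\varepsilon_1\cdots\varepsilon_k$ in $\sum_{r\geq1}\frac{(-1)^{r-1}}r\tr\big[({\sf P}(U-1))^r\big]$. Each term is a trace of $r$ increasing products of the ${\sf D}_j$, separated by ${\sf P}$. Rotating it so that ${\sf D}_1$ comes first removes the factor $1/r$. Once the order of the indices is fixed, a factor $-{\sf P}$ is compulsory at each descent and optional at each ascent. With ${\sf P}_{ij}:={\bf 1}_{i<j}-{\sf P}$, we obtain
\begin{equation}\label{Trace}
\kappa_{\bf n}({\bf t})=\sum\tr\big({\sf P}\,{\sf D}_1{\sf P}_{1i_2}{\sf D}_{i_2}\cdots{\sf P}_{i_{k-1}i_k}{\sf D}_{i_k}\big),
\end{equation}
the sum being over the orderings $(i_2,\dots,i_k)$ of $\{2,\dots,k\}$.

\emph{Step 2: the case $k=1$.} We have $\partial_t{\sf D}_1=\frac14[w^2,{\sf D}_1]$. Therefore
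\begin{equation*}
M_n'(t)=\frac14\sum_i{\sf D}_1\big[(\omega_i^2-w^2)\ell_i\big](\omega_i)=-\frac14\sum_i\frac{2\omega_i}{\Pi'(\omega_i)}({\sf D}_1\Pi)(\omega_i)=-\frac14\oint w\,\frac{{\sf D}_1\Pi(w)}{\Pi(w)}\,dw.
\end{equation*}
By \eqref{Conj}, this is \eqref{One}.

\emph{Step 3: the case $k\geq2$.} For $g\in\mathcal{E}$ and $|y|\neq R_j$, the residue theorem gives
\begin{equation*}
\Pi(y)\oint_{|w_j|=R_j}\frac{g(w_j)}{\Pi(w_j)}\,\frac{w_j\,dw_j}{w_j^2-y^2}={\bf 1}_{|y|<R_j}\,g(y)-{\sf P}g(y).
\end{equation*}
This equals ${\sf P}_{ij}g(y)$ when $y=w_i+2h_i$ with $|w_i|=R_i$, and it equals ${\sf P}_{1j}g(y)$ whenever $|y|<R_2$ and $j\geq 2$. Write a term of \eqref{Trace} as $\tr({\sf PB})$. Inserting these integrals and \eqref{Conj} yields
\begin{equation*}
({\sf B}\ell_i)(w)=\frac{2\omega_i}{\Pi'(\omega_i)}H(w,\omega_i),\qquad H(w,\zeta):={\sf D}_1\big[\Pi\cdot I(\cdot,\zeta)\big](w),\qquad |w|\leq R_1,
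\end{equation*}
where, with $\tilde w_j:=w_j+2h_j$,
\begin{equation*}
I(y,\zeta):=\sum_{h_2,\dots,h_k}\oint\frac{\prod_{j=2}^kw_jZ_{n_j,h_j}(w_j)e^{-t_jh_j(w_j+h_j)}\,dw_j}{(w_{i_2}^2-y^2)(w_{i_3}^2-\tilde w_{i_2}^2)\cdots(w_{i_k}^2-\tilde w_{i_{k-1}}^2)(\tilde w_{i_k}^2-\zeta^2)}.
\end{equation*}
The function $I$ is even in each variable and holomorphic for $|y|<R_2$, $|\zeta|<R_2-2n$. So $H(w,w)$ is even and holomorphic on $|w|\leq R_1$, and
\begin{equation*}
\tr({\sf PB})=\sum_i\frac{2\omega_i}{\Pi'(\omega_i)}H(\omega_i,\omega_i)=\oint_{|w_1|=R_1}\frac{w_1H(w_1,w_1)}{\Pi(w_1)}\,dw_1.
\end{equation*}
By \eqref{Conj}, this is the term of \eqref{Many} indexed by the cycle $(1\,i_2\cdots i_k)$. The minus sign in \eqref{Many} comes from the factor $\tilde w_{i_k}^2-w_1^2$.
\end{proof}

\begin{rem}
In Step 2, the node $\omega_{j+1}=d-1-2j$ and the shift $h>j$ carry the exponent $h(d+h-1-2j)$. This is $\nu_\tau$ for the hook $\tau=(h-j,1^j)$. The hooks $\tau$ in \cite[Theorem 1]{DHS} thus label the residues of \eqref{One}.
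\end{rem}

\section{The large $m$-limit}
\subsection{Expansion of the cumulants}
We measure the shape of the model by
\begin{equation*}
A:=1-2p/d,\qquad B:=1-2m/d.
\end{equation*}
All the limits will be expressed through the function
\begin{equation*}
z_t(v):=\alpha(v)e^{-tv}+\frac12-\frac{AB}{2v^2}+\alpha(-v)e^{tv},\qquad \alpha(v):=\frac{(v+A)(v-B)(v+1)}{4v^2(v-1)}.
\end{equation*}
It is even, and $v^2z_t(v)$ vanishes at $0$. Its only singularities are therefore at most simple poles at $v=\pm1$.

\begin{teo}\label{T3}
Fix $\beta>0$, ${\bf n}$ and $t_1\geq\dots\geq t_k\geq0$. There is a function $F(\varepsilon;A,B)$, polynomial in $(A,B)$ with coefficients entire in $\varepsilon$, such that for all $m$ and all $p,q>m-1$,
\begin{equation*}
\theta^{k-1}d^{k-2}\,\kappa_{\bf n}\big({\bf t}/(\theta d)\big)=F(1/d;A,B).
\end{equation*}
The leading term $\mu_{\bf n}({\bf t}):=F(0;A,B)$ does not depend on $\beta$. On circles $1<|v_1|<\dots<|v_k|$, it is given for $k=1$ by
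\begin{equation}\label{Lim1}
\mu_n(t)=\frac{1-B}2-\frac14\int_0^t\oint v_1\,z_s(v_1)^n\,dv_1\,ds,
\end{equation}
and for $k\geq2$ by
\begin{equation}\label{Limk}
\mu_{\bf n}({\bf t})=(-4)^{k-2}\sum_{G}\oint\prod_{\{i,j\}\in G}\frac1{(v_i^2-v_j^2)^2}\prod_{j=1}^kv_j\,\partial_{t_j}^{\,\deg_G(j)-1}\big[z_{t_j}(v_j)^{n_j}\big]\,dv,
\end{equation}
where $G$ runs over the trees on $\{1,\dots,k\}$.
\end{teo}

\begin{proof}
In \eqref{Main}, replace ${\bf t}$ by ${\bf t}/(\theta d)$ and substitute $u_a=\theta d\,v_a$. With $\varepsilon=1/d$ and $\varepsilon'=(1-1/\theta)\varepsilon$,
\begin{gather*}
\psi(u)\,du=\frac1\varepsilon\,\frac{(v+A)(v-B)}{8v(v+\varepsilon')}\,dv,\qquad \chi(u)=\frac{v+1+2\varepsilon'}{v-1},\\
\eta(u_b,u_a)=\frac{\varepsilon^2}\theta\,\frac{16v_a(v_b+\varepsilon')}{(v_b-v_a-2\varepsilon/\theta)(v_b-v_a+2\varepsilon)(v_b+v_a)(v_b+v_a+2\varepsilon')}.
\end{gather*}
The factors $Q_{l_j}$ contribute $(\theta d)^{N-k}$, and $\gamma/d=(A+B-1)/4$. After multiplication by $\theta^{k-1}d^{k-2}$, a graph with $e$ edges has the prefactor $(\varepsilon^2/\theta)^{e-N+1}$. The exponent is non-negative because the graph is connected. For $\varepsilon$ in any given disc, the circles $|v_a|=aR$ with $R$ large avoid all the poles, and the integral does not depend on $R$. This defines $F$. At $\varepsilon=0$ only trees remain, and $\theta$ has disappeared.

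We may thus compute $F(0;A,B)$ at $\beta=2$, from Theorem \ref{T2}. Both sides of \eqref{Lim1} and \eqref{Limk} are polynomials in $(A,B)$, so we may assume $|A|<B<1$. Let $m\to\infty$ with $d=2m/(1-B)$ and $p=(1-A)d/2$, so that $p,q>m$. Put $w=d\cdot v$. Uniformly on a circle $|v|=R>1$, and for any fixed shift of $w$, we have $a(\pm w)\to\alpha(\pm v)$ and $b(w)\to\frac12-\frac{AB}{2v^2}$. Hence $Z_{n,h}(w)e^{-th(w+h)/d}$ converges to $z_{n,h}(v)e^{-thv}$, where the rational functions $z_{n,h}$ are defined by
\begin{equation}\label{znh}
z_t(v)^n=\sum_{h=-n}^nz_{n,h}(v)e^{-thv}.
\end{equation}
The convergence is locally uniform in $t$, so \eqref{One} gives \eqref{Lim1}.

For $k\geq2$, put $y_j=w_j^2$, $\tilde y_j=(w_j+2h_j)^2$ and $\delta_j=\tilde y_j-y_j$. Cauchy's determinant can be written as
\begin{equation*}
\det\Big(\frac1{\tilde y_i-y_j}\Big)=\prod_j\frac1{\delta_j}\prod_{i<j}\Big(1+\frac{\delta_i\delta_j}{(\tilde y_i-y_j)(y_i-\tilde y_j)}\Big).
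\end{equation*}
Decompose the left side by cycles and the right side by connected graphs. As the identity holds for every subset of the indices, the connected parts agree:
\begin{equation*}
-\sum_\sigma\prod_j\frac1{y_{\sigma(j)}-\tilde y_j}=\sum_{G\ \textrm{connected}}\ \prod_j\delta_j^{\deg_G(j)-1}\prod_{\{i,j\}\in G}\frac1{(\tilde y_i-y_j)(y_i-\tilde y_j)}.
\end{equation*}
This identity of rational functions remains valid when some $\delta_j$ vanish. Insert it in \eqref{Many}. Since $\delta_j/d\to4h_jv_j$, a graph with $e$ edges is of order $d^{2k}d^{2e-k}d^{-4e}=d^{k-2e}$. Only trees survive the multiplication by $d^{k-2}$. Finally, multiplying the terms of \eqref{znh} by $4hv$ amounts to applying $-4\partial_t$, and $\sum_j(\deg_G(j)-1)=k-2$ for a tree. This gives \eqref{Limk}.
\end{proof}

\begin{rem}
Suppose that $d\to\infty$ and that $A,B$ converge. The cumulants of order $k\geq3$ tend to zero. The centered variables $S_n(\lambda(t/(\theta d)))$ therefore converge, in finite-dimensional distributions, to a Gaussian family. Its covariance for $t_1\geq t_2$ is
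\begin{equation*}
\frac2\beta\oint_{1<|v_1|<|v_2|}z_{t_1}(v_1)^{n_1}z_{t_2}(v_2)^{n_2}\,\frac{v_1v_2\,dv_1dv_2}{(v_1^2-v_2^2)^2}.
\end{equation*}
\end{rem}

\subsection{The moments of the free Jacobi process}
Let $P\leq Q$ be projections in a tracial $W^*$-probability space with trace $\varphi$, and write
\begin{equation*}
\varphi(P)=\frac{1-B}2,\qquad \varphi(Q)=\frac{1-A}2,\qquad -1\leq A\leq B<1.
\end{equation*}
Let $(Y_t)$ be a free unitary Brownian motion, free from $\{P,Q\}$. The free Jacobi process is $PY_tQY_t^*P$. It is known (\cite{De1,DHH}, see also \cite{CK}) that $\mathcal{N}_t(\zeta):=\varphi(P)+\sum_{n\geq1}\varphi[(PY_tQY_t^*P)^n]\zeta^n$ satisfies
\begin{equation}\label{PDE}
\partial_t\mathcal{N}_t=-\zeta\partial_\zeta\mathcal{H}_t,\qquad \mathcal{H}_t(\zeta):=\Big(B-\frac{B-A}2\zeta\Big)\mathcal{N}_t(\zeta)+(1-\zeta)\mathcal{N}_t(\zeta)^2.
\end{equation}

\begin{cor}\label{C1}
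For all such $P\leq Q$, all $n\geq1$ and all $t\geq0$,
\begin{equation}\label{Free}
\varphi[(PY_tQY_t^*P)^n]=\mu_n(t)=\mu_n(\infty)+\sum_{h=1}^n\frac1{2\,h!}\,\partial_v^{h-1}\Big[(v+1)^hW_{n,h}(v)e^{-htv}\Big]_{v=1},
\end{equation}
where
\begin{equation*}
W_{n,h}(v):=\frac1{(2v)^{2n}}\sum_{j=0}^{n-h}\binom nj\binom n{j+h}\big[(v+A)(v-B)\big]^{n-j}\big[(v-A)(v+B)\big]^j.
\end{equation*}
The stationary moment $\mu_n(\infty)$ is determined by $\mu_n(0)=(1-B)/2$.
\end{cor}

\begin{proof}
For $|A|<B<1$, the first equality follows from Theorem \ref{T3} and the convergence of $J_{t/d}$ to the free Jacobi process \cite{Bia,De1}. Equation \eqref{PDE} is a triangular system for the moments, in which the $n$-th moment enters its own equation with the coefficient $-n$. The moments are thus polynomials in $(A,B)$, and the first equality extends to the whole range.

With $E:=\frac{v+1}{v-1}e^{-tv}$, we have the factorization
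\begin{equation*}
4v^2z_t(v)=(1+E)\big[(v+A)(v-B)+(v-A)(v+B)E^{-1}\big].
\end{equation*}
It shows that $z_{n,h}=\big(\frac{v+1}{v-1}\big)^hW_{n,h}$ for $h\geq1$, and that $z_{n,h}$ is regular at $v=1$ for $h\leq0$. Since $z_t$ is even, \eqref{Lim1} gives
\begin{equation*}
\mu_n'(t)=-\frac12\Res_{v=1}v\,z_t(v)^n=\partial_t\sum_{h=1}^n\frac1{2h}\Res_{v=1}z_{n,h}(v)e^{-htv}.
\end{equation*}
Evaluating the residues and integrating in $t$ yields \eqref{Free}.
\end{proof}

\begin{rem}
After division by $\varphi(P)$, Leibniz's rule applied to \eqref{Free} gives every coefficient $c_{n,h,l}$ of \cite[Theorem 1]{DH2}. For $P=Q$, that is $A=B$, the Chu--Vandermonde identity gives
\begin{equation*}
W_{n,h}(v)=\binom{2n}{n-h}\Big(\frac{v^2-A^2}{4v^2}\Big)^n.
\end{equation*}
The binomial factor found in \cite{DH2} for the top coefficient $c_{n,h,h-1}$ thus multiplies the whole polynomial in front of $e^{-ht}$. For $A=B=0$ we recover the Laguerre formula of \cite{DHH}.
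\end{rem}

\section{Application to optical fibers MIMO channels}
In \cite{DHS}, the Hermitian Jacobi process is proposed as a time-dependent version of the Jacobi channel of \cite{DFS}. Its capacity $C_t(m,p,d,\rho)=\E\log\det(\mathrm{Id}+\rho J_t)$ is expanded there for $\rho\leq1$. In the large-size limit, Theorem \ref{T3} gives it for every $\rho>0$. Note that $z_s(\sqrt y)$ is a meromorphic function of $y$, real on the real axis, whose only pole is $y=1$.

\begin{cor}
Let $p,q\geq m$, and let $d\to\infty$ with $m/d\to(1-B)/2>0$ and $p/d\to(1-A)/2$. For all $s\geq0$ and $\rho>0$, the equation $z_s(\sqrt y)=-1/\rho$ has a largest solution $y_s(\rho)$ in $(-\infty,1)$. Moreover, for all $t\geq0$,
\begin{equation*}
\lim_{d\to\infty}\frac1d\,C_{t/d}(m,p,d,\rho)=\frac{1-B}2\log(1+\rho)-\frac14\int_0^t\big(1-y_s(\rho)\big)\,ds.
\end{equation*}
\end{cor}

\begin{proof}
The spectra lie in $[0,1]$ and the moments converge, so the limit is $\varphi[\log(1+\rho PY_tQY_t^*P)]$. Define $y_s(\rho):=1+4(\mathcal{H}_s(-\rho)-\mathcal{H}_s(0))$. This function is holomorphic on $\mathbb{C}\setminus(-\infty,-1]$, locally bounded there uniformly in $s$, and real for $\rho>-1$. By \eqref{PDE} and \eqref{Lim1}, for $|\rho|<1$,
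\begin{equation*}
y_s(\rho)-1=-4\sum_{n\geq1}\frac{(-\rho)^n}n\mu_n'(s)=\sum_{n\geq1}\frac{(-\rho)^n}n\Res_{y=1}z_s(\sqrt y)^n.
\end{equation*}
Integrating the first equality in $s$ gives the stated formula for $|\rho|<1$, hence for all $\rho>0$ by analytic continuation.

It remains to identify $y_s(\rho)$. The function $g(y):=(y-1)z_s(\sqrt y)$ is entire, and $g(1)=(1+A)(1-B)e^{-s}>0$ because $|A|\leq B<1$. By Lagrange inversion, the last series shows that $y_s(\rho)-1=-\rho\,g(y_s(\rho))$ for small $\rho$, and therefore for all $\rho>0$. In particular $y_s(\rho)\neq1$ for $\rho>0$, and by continuity $y_s(\rho)<1$. So $y_s(\rho)$ solves the equation. By the intermediate value theorem, any $y\in(y_s(\rho),1)$ equals $y_s(\rho')$ for some $0<\rho'<\rho$. Then $z_s(\sqrt y)=-1/\rho'\neq-1/\rho$, so $y_s(\rho)$ is the largest solution below $1$.
\end{proof}

\end{document}
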